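# Demand Private Coded Caching with Uncoded Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with $N\ge2$ files and $K\ge2$ users when the caches may be coded arbitrarily but the delivery is uncoded: apart from a negligible header, the server sends only library bits, at positions that do not depend on the file contents. For two files and any number of users, we find the exact demand private memory-rate tradeoff under this restriction. For general $N$ and $K$, with or without privacy, we determine the optimal worst-case rate of uncoded delivery up to a factor that tends to $1$ as $N+K\to\infty$, uniformly in the cache size $M$. It is given by the lower convex envelope of the point $(M,R)=(0,\min\{N,K\})$ and the curve $M=\frac{N-R}{R}\big(1-(1-\frac RN)^N\big)$. For all parameters, uncoded delivery is within a factor $4.65$ of the best unrestricted scheme. Thus the global caching gain does not require coded transmissions.

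## I. Introduction

In the coded caching problem of Maddah-Ali and Niesen [1], a server holding $N$ files fills the caches of $K$ users and later answers all their requests with one broadcast. Coding can be used in either phase, and the unrestricted memory-rate tradeoff is not known in general. If the placement is required to be uncoded, the tradeoff is known exactly [2], [3]. It is attained by the scheme of Yu, Maddah-Ali and Avestimehr (*the YMA scheme*), which is within a factor $2.00884$ of the unrestricted optimum [4].

Demand privacy requires that no user learn anything about the other users' requests. Wan and Caire [5] and Gurjarpadhye *et al.* [6] built private schemes from virtual users. Aravind *et al.* [7] observed that caches and transmissions can be exchanged when $N=K=2$. Lu, Liu and Kang [8] used such an exchange for all $N$ and $K$, storing YMA delivery signals in the caches, and determined the tradeoff for two files and three users. Further exact results for small and large caches are in [9] and [10].

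The scheme of [8] has an unusual feature. For $NK-K+1$ of its $N^K$ masked demand vectors, the broadcast contains no coding at all. This suggests the mirror image of the question answered in [2], [3]: *what is the optimal tradeoff if the placement is arbitrary and the delivery is always uncoded?*

To our knowledge this question has not been studied. The usual benchmark for uncoded transmissions is the rate $\min\{N,K\}(1-M/N)$ [1], [6], which has no global caching gain. Some small-cache schemes have uncoded broadcasts for particular demands [11]. For a single client, storing parities and later downloading raw bits is the idea behind offline/online private information retrieval [12].

We first apply the exchange of [7], [8] to all $N^K$ demand vectors. This gives a private scheme with uncoded delivery and rate at most $N/(M+1)$ for every $K$. Our main contribution is the converse, which allows arbitrary nonlinear placement. It shows that, among private schemes with uncoded delivery, this scheme is exactly optimal for two files. After memory sharing with the zero-cache point, the scheme is also asymptotically optimal under uncoded delivery whenever $N$ or $K$ is large, even if privacy is not required.

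*Notations:* We write $[a:b]=\{a,\dots,b\}$, $[a]=[0:a-1]$, $x^+=\max\{x,0\}$ and $U=\min\{N,K\}$. The symbol $\oplus$ denotes XOR, while $\oplus_N$ and $\ominus_N$ denote addition and subtraction modulo $N$. Throughout, $N,K\ge2$.

## II. System Model

We use the model of [8] with one added restriction. The library $W=(W_m)_{m\in[N]}$ consists of independent uniform files of $F$ bits. The server has private randomness $P$, and the demand vector $\boldsymbol D$ is uniform on $[N]^K$. The variables $W$, $P$ and $\boldsymbol D$ are independent.

*1) Placement Phase:* User $k\in[K]$ stores $Z_k$, an arbitrary function of $(W,P)$.

*2) Delivery Phase:* The delivery is *uncoded* if the broadcast has the form
$$X_{\boldsymbol D}=(J,W_{\mathcal I}),$$
where $\mathcal I$ is a list of distinct bit positions in the library, $W_{\mathcal I}$ is the list of their values, and $J$ is a header. The pair $(J,\mathcal I)$ is a function of $(P,\boldsymbol D)$ that takes $2^{o(F)}$ values. This holds, for example, if the files are cut into a fixed number of packets and whole packets are sent with a header of fixed length. The header need not reveal $\mathcal I$.

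*Correctness:* $H(W_{D_k}\mid Z_k,X_{\boldsymbol D},D_k)=0$ for all $k$.

*Privacy:* $I(D_{[K]\setminus\{k\}};X_{\boldsymbol D},Z_k,D_k)=0$ for all $k$.

A pair $(M,R)$ is achievable if there are such schemes with $F\to\infty$, caches of at most $MF+o(F)$ bits, and $|\mathcal I|\le RF+o(F)$ for all $(P,\boldsymbol D)$. Let $R^{up}_{N,K}(M)$ be the least achievable rate, and let $R^{u}_{N,K}(M)$ be the least rate when privacy is dropped. Let $R^*_{N,K}(M)$ be the classical optimum, with neither restriction. Then $R^*_{N,K}\le R^u_{N,K}\le R^{up}_{N,K}$.

## III. Main Results and Discussions

For $0\le R\le N$, define the convex decreasing function
$$\Phi(R)=\sum_{i=1}^N\Big(1-\frac RN\Big)^i=\frac{N-R}{R}\Big(1-\Big(1-\frac RN\Big)^N\Big).$$
Let $\bar M_{N,K}$ be the largest convex function on $[0,\infty)$ that is at most $\Phi$ on $[0,N]$ and vanishes on $[U,\infty)$. Let $\bar R_{N,K}(M)$ be the least $R$ with $\bar M_{N,K}(R)\le M$. Equivalently, $\bar R_{N,K}$ is the lower convex envelope of $(0,U)$ and the pairs $(\Phi(R),R)$.

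We begin with achievability.

**Theorem 1.** *Let $n=N^K$. The lower convex envelope of $(0,U)$ and the pairs*
$$(M_r,R_r)=\left(\frac{\binom n{r+1}-\binom{n-N}{r+1}}{\binom nr},\ \frac{Nr}{n}\right),\qquad r\in[0:n],\tag{1}$$
*is achievable with demand privacy and uncoded delivery. In particular, $R^{up}_{N,K}\le\bar R_{N,K}$.*

*Proof:* Each demand vector plays the part of one user in the YMA scheme. See Section IV. ∎

For two files, Theorem 1 cannot be improved.

**Theorem 2.** *For every $K\ge2$, $R^{up}_{2,K}$ is the lower convex envelope of the pairs*
$$(M,R)=\left(\frac j{2^K}+\frac{j(j-1)}{2^K(2^K-1)},\ 2-\frac{2j}{2^K}\right),\qquad j\in[0:2^K].\tag{2}$$

*Proof:* These are the pairs (1) with $N=2$ and $r=2^K-j$. The converse is in Section V. ∎

**Remark 1.** The scheme of [8, Theorem 1] achieves (1) with $n=NK-K+1$, using XORs in the delivery. For two files, the exact cost of forbidding these XORs is therefore to replace $K+1$ by $2^K$. For example, the cut-set line $R=2-2M$ is attained in [8] up to $M=\frac1{K+1}$, and by private uncoded delivery exactly up to $M=2^{-K}$. For $K=3$ and $R=1$, the least cache size rises from $\frac23$ to $\frac57$.

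The next two converses hold for any number of files and do not use privacy.

**Theorem 3.** *If $K\ge N$, every pair $(M,R)$ with $R\le N$ that is achievable with uncoded delivery, with or without privacy, satisfies*
$$M\ge\frac{\Phi(R)}{1+2^{-\lfloor K/N\rfloor}}.$$

*Proof:* We fix the demands one group of users at a time and add the resulting bounds with geometric weights. See Section VI. ∎

**Theorem 4.** *For every $\epsilon>0$ there is a constant $C$ such that, whenever $N,K\ge2$ and $N+K\ge C$,*
$$(1-\epsilon)\bar R_{N,K}(M)\le R^u_{N,K}(M)\le R^{up}_{N,K}(M)\le\bar R_{N,K}(M)\qquad\text{for all }M\in[0,N].$$

*Proof:* Different ranges of $R$ need different random sequences of demands. See Section VII. ∎

**Remark 2.** For fixed $N$ and $K\to\infty$, the optimal tradeoff under uncoded placement tends to $R=\Phi(M)$ [3]. Under uncoded delivery it tends to $M=\Phi(R)$, so the two limits are reflections of each other. Uncoded delivery can be the better choice. At $M=1$ and for large $N$, these limits are about $(1-e^{-1})N$ and $N/2$, respectively.

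Finally, we compare with unrestricted schemes.

**Corollary 1.** *For all $N,K\ge2$ and $M\in[0,N]$, we have $R^{up}_{N,K}(M)\le\frac N{M+1}$ and $R^{up}_{N,K}(M)\le4.65\,R^*_{N,K}(M)$.*

*Proof:* See Appendix G. ∎

**Remark 3.** The lower bounds in Theorems 3 and 4 use only that the broadcast is a function of $(P,\boldsymbol D,W_{\mathcal I})$. They therefore also bound the number of library bits that a server must *read* during delivery, at positions independent of the file contents, whatever coding it then applies.

## IV. Proof of Theorem 1

### A. Motivating Example: $N=K=2$, $r=3$

Cut each file into four subfiles $W_{m,\boldsymbol v}$, $\boldsymbol v\in\{0,1\}^2$. User $k$ stores a uniform key bit $S_k$ and the single sum $\bigoplus_{\boldsymbol v}W_{v_k\oplus S_k,\boldsymbol v}$. The server sends $\boldsymbol d=(D_0\oplus S_0,D_1\oplus S_1)$ and the six subfiles with $\boldsymbol v\ne\boldsymbol d$.

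The only term of the stored sum that is not sent is $W_{D_k,\boldsymbol d}$, which is the subfile that user $k$ still needs. This achieves $(M,R)=(\frac14,\frac32)$.

### B. General Proof

Let $\mathcal D=[N]^K$.

*Placement Phase.* Cut $W_m$ into equal subfiles $W_{m,\mathcal R}$, indexed by the $r$-subsets $\mathcal R$ of $\mathcal D$. Draw independent uniform keys $S_k\in[N]$. For each $(r+1)$-subset $\mathcal R^+$ of $\mathcal D$, put
$$Y^{(k)}_{\mathcal R^+}=\bigoplus_{\boldsymbol v\in\mathcal R^+}W_{v_k\oplus_NS_k,\ \mathcal R^+\setminus\{\boldsymbol v\}}.$$
These are the YMA multicast messages for the user set $\mathcal D$, where $\boldsymbol v$ requests file $v_k\oplus_NS_k$.

By [3, Lemma 1], if a set of leaders contains exactly one user for each requested file, then every such message is an XOR of messages whose index sets contain a leader. The $N$ constant vectors form a set of leaders. User $k$ stores $S_k$ and the messages whose index sets contain a constant vector. The cache size is $M_r$.

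*Delivery Phase.* The header is $\boldsymbol d$, where $d_k=D_k\ominus_NS_k$. The server sends every $W_{m,\mathcal R}$ with $\boldsymbol d\in\mathcal R$. The rate is $R_r$.

*Decoding.* If $\boldsymbol d\notin\mathcal R$, then $Y^{(k)}_{\mathcal R\cup\{\boldsymbol d\}}$ is the XOR of $W_{D_k,\mathcal R}$ and subfiles that were sent. Hence user $k$ recovers all of $W_{D_k}$.

*Privacy.* The triple $(X_{\boldsymbol D},Z_k,D_k)$ is a function of $(W,\boldsymbol d,S_k)$, which is independent of the other users' demands.

If $K\ge N$, the point $(0,U)$ is the case $r=n$. If $K<N$, we use a variant of [6, Scheme B]. The server picks $K$ distinct files that include all the requested ones and sends them in uniformly random order. The header gives each user's position under that user's own one-time pad. For every demand vector, a user sees $K$ independent uniform strings, a uniform position, and independent uniform header entries for the other users. So this scheme is private.

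Memory sharing with independent keys preserves privacy and uncoded delivery. To obtain the curve $\Phi$, note that
$$M_r=\sum_{i=1}^N\binom{n-i}r\Big/\binom nr .$$
The $i$-th term is the probability that a uniform $r$-subset avoids $i$ given elements. If $r$ is binomial with parameters $n$ and $p$, the mean of this term is $(1-p)^i$. Thus $(\Phi(Np),Np)$ is a convex combination of the pairs (1), which proves Theorem 1.

## V. Proof of Theorem 2

In all converse proofs, $MF$ denotes the actual cache size of a given scheme and $RF$ its largest value of $|\mathcal I|$. The final bounds are continuous in $(M,R)$, so they extend to achievable pairs.

We first give a lemma that is used throughout. Fix a value of $P$. For a bit position $\omega$, let $m_\omega$ be the index of its file, and let $\mathcal E_\omega$ be the set of demand vectors under which it is sent.

A *chain* consists of a user $k$ and demand vectors $\boldsymbol d^1,\dots,\boldsymbol d^\ell$ whose $k$-th entries are distinct. The bit $\omega$ *survives* the chain if, for some $i$, we have $d^i_k=m_\omega$ and $\boldsymbol d^1,\dots,\boldsymbol d^i\notin\mathcal E_\omega$.

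**Lemma 1.** *At most $MF$ bits survive any chain. Hence, for a random chain and an independent uniform bit position $\omega$,*
$$M\ge N\Pr[\omega\text{ survives}].\tag{3}$$

*Proof:* Set all other bits of the library to zero. The broadcast for $\boldsymbol d^i$ can contain survivors only from the files $d^1_k,\dots,d^{i-1}_k$. Given $Z_k$, we can therefore form this broadcast and decode file $d_k^i$, successively for $i=1,\dots,\ell$. Thus $Z_k$ determines the values of all survivors. ∎

This is the acyclic bound of index coding [13]. It is used in [2], [3] with the roles of cache and broadcast reversed.

Now let $N=2$ and $n=2^K$, and let $P$ be random again. Let $x_m(\boldsymbol d)$ be the expected fraction of $W_m$ that is sent under $\boldsymbol d$. The pair $(J,\mathcal I)$ is independent of $W$ and has entropy $o(F)$, so
$$H(X_{\boldsymbol d})=\big(x_0(\boldsymbol d)+x_1(\boldsymbol d)\big)F+o(F),\qquad H(X_{\boldsymbol d}\mid W_a)=x_{1-a}(\boldsymbol d)F+o(F).$$

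Suppose $d_k=d'_k=a$. User $k$ decodes $W_a$, so privacy forces $(X_{\boldsymbol d},W_a)$ and $(X_{\boldsymbol d'},W_a)$ to have the same distribution (see [8, Lemma 1]). Hence $x_m(\boldsymbol d)=x_m(\boldsymbol d')+o(1)$ for both $m$. Since $K\ge2$, for any two demand vectors there is a third that agrees with each of them in some entry. Therefore $x_m(\boldsymbol d)=x_m+o(1)$, where $x_m$ does not depend on $\boldsymbol d$.

Next take any $\boldsymbol d\ne\boldsymbol d'$ and a user $k$ with $d_k\ne d'_k$. Let $y_m(\boldsymbol d,\boldsymbol d')$ be the expected fraction of $W_m$ that is sent under neither vector. Apply Lemma 1 to the chains $(k;\boldsymbol d,\boldsymbol d')$ and $(k;\boldsymbol d',\boldsymbol d)$, add the two bounds, and average over $P$. This gives
$$2M\ge2-x_0-x_1+y_0(\boldsymbol d,\boldsymbol d')+y_1(\boldsymbol d,\boldsymbol d')-o(1).\tag{4}$$

Let $T=n-|\mathcal E_\omega|$, with $P$ random and $\omega$ uniform. Then $\mathbb E[T]/n=1-(x_0+x_1)/2+o(1)$. Averaging (4) over all pairs $\boldsymbol d\ne\boldsymbol d'$, and counting the bits sent, we get
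$$M\ge\mathbb E\Big[\frac Tn+\frac{T(T-1)}{n(n-1)}\Big]-o(1),\qquad R\ge\mathbb E\Big[2-\frac{2T}n\Big].$$
As $T\in[0:n]$, every achievable pair is coordinatewise at least a convex combination of the pairs (2). This proves Theorem 2.

## VI. Proof of Theorem 3

From now on privacy is not assumed, and $P$ is fixed. For $\boldsymbol t\in[0,1]^N$, let $\bar t$ be the mean of its entries, and let $e_i(\boldsymbol t)$ be the average product of $i$ entries with distinct indices.

**Lemma 2.** *For $i\in[1:N]$, we have $e_i(\boldsymbol t)+\frac1N\sum_m t_m^i\ge2\bar t^{\,i}$.*

*Proof:* See Appendix A. ∎

Let $G=\lfloor K/N\rfloor$, and label $GN$ of the users by pairs $(g,c)\in[1:G]\times[N]$. We use the cyclic demands of [6]. For $\boldsymbol v=(v_1,\dots,v_G)\in[N]^G$, let $\boldsymbol d(\boldsymbol v)$ be the demand vector in which user $(g,c)$ requests $v_g\oplus_Nc$ and any remaining users request file $0$.

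For each $g$, draw $\boldsymbol v^1,\dots,\boldsymbol v^N$ as follows:

- They share one uniform prefix of length $g-1$.
- Their $g$-th entries form a uniform permutation of $[N]$.
- All later entries are independent and uniform.

With an independent uniform $c$, user $(g,c)$ and the vectors $\boldsymbol d(\boldsymbol v^i)$ form a random chain. Let $\pi_g(\omega)$ be $N$ times the probability that $\omega$ survives it. By (3), the average of $\pi_g(\omega)$ over $\omega$ is at most $M$.

Fix $\omega$, and let $f(\boldsymbol v)$ be the indicator of $\boldsymbol d(\boldsymbol v)\notin\mathcal E_\omega$. For uniform $\boldsymbol v$, put
$$f_g=\mathbb E[f\mid v_1,\dots,v_g],\qquad\varphi_g=\mathbb E\sum_{i=1}^Nf_g^{\,i}.$$
Given the prefix, let $t_m=f_g(v_1,\dots,v_{g-1},m)$, so that $\bar t=f_{g-1}$. Because $c$ is uniform, the step at which the chosen user requests $m_\omega$ is uniform on $[1:N]$ and independent of $\boldsymbol v^1,\dots,\boldsymbol v^N$. Lemma 2 now gives
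$$\pi_g(\omega)=\mathbb E\sum_{i=1}^Ne_i(\boldsymbol t)\ge2\varphi_{g-1}-\varphi_g.\tag{5}$$

For $g=G$, the vector $\boldsymbol t$ is binary. If it has $r$ zeros, then $\sum_ie_i(\boldsymbol t)$ is the expected number of initial ones in a random ordering, namely $\frac{N-r}{r+1}$. This is at least $\frac23\Phi(r)$. Indeed, the case $r=0$ is immediate, the case $r=1$ follows from $(1-\frac1N)^N\ge\frac14$, and the case $r\ge2$ follows from $\Phi(r)\le\frac{N-r}r$. Hence $\pi_G(\omega)\ge\frac23\varphi_{G-1}$.

Combining this with (5) for $g=1,\dots,G-1$ yields
$$\varphi_0\le\sum_{g=1}^{G-1}2^{-g}\pi_g(\omega)+3\cdot2^{-G}\pi_G(\omega).$$
The weights sum to $1+2^{-G}$. The average of $f_0$ over $\omega$ is at least $1-R/N$, so by convexity the average of $\varphi_0$ is at least $\Phi(R)$. Thus $\Phi(R)\le(1+2^{-G})M$, which proves Theorem 3.

## VII. Proof of Theorem 4

Users can always be discarded by fixing their demands, so a lower bound for $K'\le K$ users also holds for $K$ users. We need five lemmas, which are proved in Appendices B–F. The first collects properties of the achievable curve.

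**Lemma 3.**

*(a) For $0<x\le N$, $\Phi(x)$ is at most each of $\frac Nx-1$, $\ N\int_0^1e^{-xs}ds$, and $N-\frac{N+1}2\big(x-\frac{x^2}3\big)$. In particular, $\bar R_{N,K}(M)\le\frac N{M+1}$.*

*(b) The function $(x+2)\Phi(x)$ is nonincreasing.*

*(c) If $x\ge0$ and $2x+2\le K'\le K$, then $\bar M_{N,K'}(x)=\bar M_{N,K}(x)$.*

*(d) If $K\le N$, all slopes of $\bar M_{N,K}$ on $[0,K]$ lie between $-\frac{N+1}2$ and $-\frac{\Phi(K)}K$.*

The next two lemmas treat small rates and bounded rates.

**Lemma 4.** *Every scheme with uncoded delivery satisfies $M\ge N-\frac{N+1}2R$.*

**Lemma 5.** *For $N\ge K$, every scheme with uncoded delivery satisfies $M\ge\bar M_{N,K}(R)-O(N^{7/8})$, where the implied constant depends only on $K$.*

For large rates we use distinct demands. Let $K\le N$. Choose uniformly a bit position $\omega$, a set $\mathcal A$ of $K-1$ files other than $m_\omega$, and a user $k$. For $m\notin\mathcal A$, let $s(k,m)$ be the probability that $\omega$ is sent when user $k$ requests $m$ and the other users request the files of $\mathcal A$ in uniformly random order.

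Put $a_k=s(k,m_\omega)$. Let $b_k$ be the average of $s(k,m)$ over the $N-K$ files outside $\mathcal A\cup\{m_\omega\}$, with $b_k=0$ if $K=N$. Let $a$ and $b$ be the averages of $a_k$ and $b_k$ over $k$. Thus $a$ and $b$ are functions of $(\omega,\mathcal A)$.

**Lemma 6.** *With this notation,*
$$R\ge\mathbb E[Ka+(N-K)b],\tag{6}$$
$$M\ge\mathbb E\,\frac{K(1-a)}{1+Ka},\tag{7}$$
$$M\ge\mathbb E\,\frac{(N-K+1)(1-a_k)}{1+(N-K)b_k},\tag{8}$$
$$\mathbb E(b_k-b)^2\le\frac1{K-1}.\tag{9}$$

The last lemma combines (7) and (8). In it, $\frac{1-a}b$ is read as $0$ when $a=1$, and a positive number divided by zero is $+\infty$.

**Lemma 7.** *Let $0<\kappa<1$, $0<p\le1-\sqrt{1-\kappa}$ and $\theta=\frac{1-\kappa}{1-p}$. Then $0<\theta<1$, and for all $a,b\in[0,1]$,*
$$\theta\,\frac{1-a}b+(1-\theta)\frac{1-a}a+\frac{\kappa a+(1-\kappa)b}{p^2}\ge\frac2p-1.$$

By Theorem 1, only the first inequality of Theorem 4 remains to be proved. If it fails, there is a sequence of schemes with $N+K\to\infty$ and $R<(1-\epsilon)\bar R_{N,K}(M)$. After passing to a subsequence, one of the following five cases holds. In each we show $\bar R_{N,K}(M)\le(1+o(1))R$, which is a contradiction.

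*Case 1: $R\to0$.* Lemmas 3(a) and 4 give $\Phi(R+R^2)\le M$ eventually. Hence $\bar R_{N,K}(M)\le R+R^2$.

*Case 2: $N$ is constant and $R$ is bounded away from $0$.* Here $K\to\infty$, so Theorem 3 gives $M\ge\Phi(R)-o(1)$. As $\Phi^{-1}$ is uniformly continuous, $\bar R_{N,K}(M)\le R+o(1)$.

In the remaining cases $N\to\infty$. We may assume $K\le N$, since reducing the number of users to $U$ does not change $\bar R_{N,K}$.

*Case 3: $R\to\beta\in(0,\infty)$.* Keep $K'=\min\{K,\lceil2\beta\rceil+3\}$ users, and fix $0<\delta\le\frac14$. By Lemma 3(d), either $\bar M_{N,K'}(R+\delta)=0$ or
$$\bar M_{N,K'}(R+\delta)\le\bar M_{N,K'}(R)-\delta\,\Phi(K')/K'.$$
Since $K'$ is bounded, $\Phi(K')$ is of order $N$. Lemma 5 therefore gives $\bar M_{N,K'}(R+\delta)\le M$ eventually. By Lemma 3(c), the same holds with $K$ in place of $K'$. So $\bar R_{N,K}(M)\le R+\delta$ eventually, and $\delta$ was arbitrary.

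*Case 4: $R\to\infty$ and $R/N\to0$.* Keep $K'=\min\{K,\lceil5R\rceil\}$ users and apply Lemma 6 to them. Put $\lambda=\frac N{N-K'+1}$, which tends to $1$, and $B=1+(N-K')b_k$. Then $\lambda B\le N$. By (8), Lemma 3(a), convexity and (6),
$$M\ge\mathbb E\big[(1-a_k)\Phi(\lambda B)\big]\ge\mathbb E\,\bar M_{N,K'}\big(a_kK'+(1-a_k)\lambda B\big)\ge\bar M_{N,K'}\big(\lambda(R+1)\big).$$
By Lemma 3(c), we may eventually replace $K'$ by $K$ in the last term. Hence $\bar R_{N,K}(M)\le\lambda(R+1)$.

*Case 5: $R/N\to\rho>0$.* Since $R<\bar R_{N,K}(M)\le\min\{K,\frac N{M+1}\}$, we may assume $K/N\to\kappa>0$ and $M\to M_\infty<\infty$.

If $\kappa=1$, then (6), (7) and Jensen's inequality give $M\ge\frac{K-R}{1+R}$. So $\rho\ge\frac1{M_\infty+1}$, which matches Lemma 3(a).

Let $\kappa<1$. Passing to a further subsequence, we may assume that the law of $(a,b)$ on $[0,1]^2$ converges weakly. For each fixed $\delta>0$, (7)–(9) give, eventually,
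$$M\ge\mathbb E\frac{1-a}{a+\delta},\qquad M\ge\mathbb E\frac{1-a_k}{b_k+\delta}\ge\mathbb E\frac{1-a}{b+\delta}-\frac1{\delta^2\sqrt{K-1}}.$$
Take the limit along the sequence, and then let $\delta\downarrow0$ by monotone convergence. Together with (6), this shows that the limiting law satisfies
$$M_\infty\ge\mathbb E\frac{1-a}a,\qquad M_\infty\ge\mathbb E\frac{1-a}b,\qquad\rho\ge\mathbb E[\kappa a+(1-\kappa)b].$$
Lemma 7 now yields
$$\rho\ge2p-p^2(M_\infty+1)\qquad\text{for }0<p\le p_0:=1-\sqrt{1-\kappa}.$$

If $\frac1{M_\infty+1}\le p_0$, take $p=\frac1{M_\infty+1}$. Then $\rho\ge\frac1{M_\infty+1}$, which again matches Lemma 3(a).

Otherwise take $p=p_0$. Since $\kappa=2p_0-p_0^2$, this gives $\rho\ge\kappa-p_0^2M_\infty$. On the other hand, $\bar R_{N,K}(0)\le K$ and $\bar R_{N,K}(\frac1{p_0}-1)\le Np_0$. By convexity, $\bar R_{N,K}(M)/N\le\kappa-p_0^2M_\infty+o(1)\le\rho+o(1)$.

This settles the last case and proves Theorem 4.

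## VIII. Conclusions

With coded caches, a server that sends only raw bits can keep the demands private and stay within a constant factor of the best possible rate. Under uncoded delivery, we determined the private tradeoff exactly for two files, and both the private and non-private tradeoffs asymptotically as $N+K\to\infty$.

We have not determined the exact tradeoff for fixed $N\ge3$ and fixed $K$, and Theorem 4 gives no explicit speed of convergence. The scheme uses $\binom{N^K}r$ subfiles per file, and we have not tried to reduce this number.

## Appendix A: Proof of Lemma 2

We first show that any $i$ nonnegative numbers satisfy
$$\prod_{j=1}^it_j+\frac1i\sum_{j=1}^it_j^i\ge2\Big(\frac1i\sum_{j=1}^it_j\Big)^i.\tag{10}$$
Equality holds if the numbers are all equal. Otherwise $i\ge2$, and we scale so that their mean is $1$. Write $t_j=1+u_j$ and $\Delta=\sum_ju_j^+=\sum_j(-u_j)^+$.

The product is at least $1-\Delta^2$. This is trivial if $\Delta\ge1$. If $\Delta<1$, the factors above $1$ have product at least $1+\Delta$, and the others have product at least $1-\Delta$.

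The function $h(u)=(1+u)^i-1$ is convex on $[-1,\infty)$, and $h(0)=0$. At most $i-1$ of the $u_j$ are positive, and at most $i-1$ are negative. Pad each of these two groups with zeros to size $i-1$. Jensen's inequality and the binomial theorem give
$$\sum_jh(u_j)\ge(i-1)\Big[h\Big(\frac\Delta{i-1}\Big)+h\Big(\frac{-\Delta}{i-1}\Big)\Big]\ge2(i-1)\binom i2\frac{\Delta^2}{(i-1)^2}=i\Delta^2.$$
So $\frac1i\sum_jt_j^i\ge1+\Delta^2$, and (10) follows.

To obtain the lemma, apply (10) to a uniform $i$-subset of the entries of $\boldsymbol t$. Then take expectations and use Jensen's inequality on the right side. ∎

## Appendix B: Proof of Lemma 3

Put $q=1-x/N$.

(a) The first bound follows from the closed form of $\Phi$. The second follows from $q^i\le e^{-xi/N}$ by comparing the sum with the integral. For the third, sum the inequality $q^i\le1-\frac{ix}N+\binom i2\frac{x^2}{N^2}$ over $i$.

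(b) We have $x\sum_{i=1}^Niq^{i-1}=N\sum_{i=0}^{N-1}q^i-N^2q^N$. Therefore
$$-N\frac{d}{dx}\big[(x+2)\Phi(x)\big]=N(1-q^N)-N^2q^N+2\sum_{i=1}^Niq^{i-1}.$$
This is nonnegative, because the last term is at least $N(N+1)q^N$.

(c) Both sides vanish if $x\ge N$. If $x<N$, the tangent to $\Phi$ at $x$ lies below $\Phi$, so it is nonpositive from $N$ onward. By (b), it is also nonpositive from $2x+2$ onward. Its positive part is thus admissible in the definitions of both $\bar M_{N,K'}$ and $\bar M_{N,K}$. Hence both equal $\Phi(x)$ at $x$.

(d) The functions $(N-\frac{N+1}2x)^+$ and $\Phi(K)(1-\frac xK)^+$ are admissible in the definition of $\bar M_{N,K}$. They agree with it at $x=0$ and at $x=K$, respectively. The claim follows by convexity. ∎

## Appendix C: Proof of Lemma 4

Keep two users. Under a uniform pair of distinct demands, let $\alpha$ be the average fraction sent of a requested file. Let $\alpha'$ be the same average for an unrequested file, with $\alpha'=0$ if $N=2$. Then $2\alpha+(N-2)\alpha'\le R$.

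Choose one of the two users uniformly, and choose a uniform ordering $m_1,\dots,m_N$ of the files. At step $i$, the chosen user requests $m_i$ and the other user requests $m_1$.

The first broadcast prevents at most $RF$ bits from surviving. For $i\ge2$, the $i$-th broadcast can affect only the files $m_i,\dots,m_N$, of which it contains $(\alpha+(N-i)\alpha')F$ bits on average. By Lemma 1,
$$N-M\le R+(N-1)\alpha+\binom{N-1}2\alpha'\le\frac{N+1}2R.\qquad∎$$

## Appendix D: Proof of Lemma 5

All implied constants depend only on $K$. Put $\tau=N^{-1/4}$ and $L=\lceil\sqrt N\rceil$.

*The chain.* Choose $k$ uniformly. Draw a *pool* of $L$ independent uniform demand vectors for the other $K-1$ users. For each file $m$, form $\boldsymbol d^{(m)}$ by giving demand $m$ to user $k$ and an independently and uniformly chosen pool member to the other users. Order these $N$ vectors by independent uniform times in $[0,1]$.

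Fix $\omega$, and put $\beta=|\mathcal E_\omega|/N^{K-1}$. The average of $\beta$ over $\omega$ is at most $R$. By (3) and convexity, it suffices to prove
$$N\Pr[\omega\text{ survives}]\ge\bar M_{N,K}(\beta)-O(N\sqrt\tau).\tag{11}$$
This is trivial if $\beta\ge K$, so assume $\beta<K$.

*Heavy pairs.* For uniform $\boldsymbol d$, let $s_j(m)=\Pr[\boldsymbol d\in\mathcal E_\omega\mid d_j=m]$. Then $\sum_ms_j(m)=\beta$ for every user $j$. Call $(j,m)$ *heavy* if $m=m_\omega$ or $s_j(m)>\tau$. There are $O(1/\tau)$ heavy pairs.

Let $\gamma_j$ be the sum of $s_j(m)$ over those $m$ for which $(j,m)$ is heavy. Let $\mathcal E_0$ consist of the $\boldsymbol d\in\mathcal E_\omega$ for which no pair $(j,d_j)$ is heavy, and put $\beta_0=|\mathcal E_0|/N^{K-1}$. Two different sets of the form $\{\boldsymbol d:d_j=m\}$ share at most $N^{K-2}$ vectors. Inclusion–exclusion therefore gives
$$\beta_0+\sum_j\gamma_j\le\beta+O\Big(\frac1{\tau^2N}\Big)=\beta+O(\tau^2).\tag{12}$$

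*Survival probability.* Fix $k$. Given the pool, let $\hat s(m)$ and $\hat s_0(m)$ be the probabilities that $\boldsymbol d^{(m)}$ lies in $\mathcal E_\omega$ and in $\mathcal E_0$, respectively. Let $\hat\gamma$ be the sum of $\hat s(m)$ over the heavy pairs $(k,m)$.

Except with probability $O(L/(\tau N))=O(\tau)$, no pool member contains a heavy pair. In that event, $\hat s(m)=\hat s_0(m)$ whenever $(k,m)$ is not heavy. Given such a pool and the time $x$ of $m_\omega$, the survival probability is
$$\big(1-\hat s(m_\omega)\big)\prod_{m\ne m_\omega}\big(1-x\hat s(m)\big)\ge(1-\hat\gamma)^+\prod_m\big(1-x\hat s_0(m)\big).\tag{13}$$

The variable $\hat\gamma$ is an average of $L$ independent variables with values in $[0,O(1/\tau)]$ and mean $\gamma_k<K$. Its variance is $O(1/(\tau L))=O(\tau)$. Replacing $\hat\gamma$ by $\gamma_k$ thus changes the expectation of the right side of (13) by $O(\sqrt\tau)$.

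Each $\hat s_0(m)$ is an average of $L$ independent indicators and has mean at most $\tau$. These means sum to $\beta_0$. Hence $\mathbb E\sum_m\hat s_0(m)^2\le\beta_0(\tau+1/L)=O(\tau)$.

For $u_m\in[0,1]$, we have $0\le e^{-u_m}-(1-u_m)\le u_m^2$, and so $\prod_m(1-u_m)\ge e^{-\sum_mu_m}-\sum_mu_m^2$. Using this in (13), together with Jensen's inequality, gives
$$\Pr[\omega\text{ survives}\mid k]\ge(1-\gamma_k)^+\int_0^1e^{-x\beta_0}dx-O(\sqrt\tau).$$

Let $\gamma$ be the average of $\min\{\gamma_k,1\}$ over $k$. By Lemma 3(a) and convexity,
$$N\Pr[\omega\text{ survives}]+O(N\sqrt\tau)\ge(1-\gamma)\Phi(\beta_0)\ge\bar M_{N,K}\big(\gamma K+(1-\gamma)\beta_0\big).$$
By (12), the last argument is at most $\beta+O(\tau^2)$. Lemma 3(d) now gives (11). ∎

## Appendix E: Proof of Lemma 6

*Proof of (6).* Under a uniform vector of distinct demands, a uniform bit is sent with probability at most $R/N$. Its file is requested with probability $K/N$. The conditional probability that the bit is sent is $\mathbb Ea$ if its file is requested, and $\mathbb Eb$ otherwise.

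*Proof of (7).* Take a uniform vector of distinct demands. Its $K$ cyclic shifts among the users, in uniformly random order, form a chain for a uniformly chosen user.

With probability $K/N$, file $m_\omega$ is requested. In that event, let $\mathcal A$ be the set of the other requested files. If $\omega$ is sent under $A$ of the shifts, it survives with probability $\frac{K-A}K\cdot\frac1{1+A}$. This is convex in $A$, and $\mathbb E[A\mid\omega,\mathcal A]=Ka$. Apply Jensen's inequality and (3).

*Proof of (8).* Choose a uniform user $k$ and a uniform set $\mathcal A$ of $K-1$ files. User $k$ requests the other $N-K+1$ files in uniformly random order. At each step, the other users request the files of $\mathcal A$ in a fresh uniformly random order.

With probability $(N-K+1)/N$, we have $m_\omega\notin\mathcal A$. Condition on such a triple $(\omega,\mathcal A,k)$. The bit is unsent at its own step with probability $1-a_k$. Independently, it is sent at $A'$ of the other steps, where $\mathbb EA'=(N-K)b_k$. It survives with probability $(1-a_k)\,\mathbb E\frac1{1+A'}$. Apply Jensen's inequality and (3).

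*Proof of (9).* Assume $K<N$, and choose $m$ uniformly outside $\mathcal A\cup\{m_\omega\}$. By Jensen's inequality, it suffices to bound the mean square of
$$\eta(k,m)=s(k,m)-\frac1K\sum_js(j,m).$$
Condition on $\omega$ and on $\mathcal B=\mathcal A\cup\{m\}$. Then $m$ is uniform in $\mathcal B$, and $\mathcal A=\mathcal B\setminus\{m\}$.

Let $\boldsymbol d$ be a uniform arrangement of $\mathcal B$, and let $f$ be the indicator of $\boldsymbol d\in\mathcal E_\omega$. Then $\eta(k,m)=\mathbb E[f\mid d_k=m]-\mathbb Ef$. This $K\times K$ array has zero row and column sums. Put $\sigma^2=K^{-2}\sum_{k,m}\eta(k,m)^2$ and $h=\sum_k\eta(k,d_k)$. Direct expansion gives
$$\mathbb E[fh]=K\sigma^2,\qquad\mathbb E[h^2]=\frac{K^2\sigma^2}{K-1},$$
the second identity being Hoeffding's variance formula [14]. Since $\mathbb Ef^2\le1$, the Cauchy–Schwarz inequality gives $\sigma^2\le\frac1{K-1}$. ∎

## Appendix F: Proof of Lemma 7

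Put $q=1-p$. Then $\kappa=1-\theta q$, and the assumptions give $0<\theta\le q<1$. If $a=1$, the claim follows from $\kappa\ge1-q^2=2p-p^2$. If $a<1$ and $ab=0$, the left side is infinite.

Otherwise put $z=\sqrt{(1-a)/q}$. By the AM–GM inequality, $\frac{1-a}b+\frac{qb}{p^2}\ge\frac{2qz}p$. It remains to prove
$$\frac{2\theta qz}p+(1-\theta)\frac{1-a}a+\frac{(1-\theta q)a}{p^2}\ge\frac2p-1.$$
The left side is affine in $\theta$, so it suffices to check $\theta=0$ and $\theta=q$.

At $\theta=0$, the inequality is $\frac1a+\frac a{p^2}\ge\frac2p$, which is AM–GM. At $\theta=q$, it rearranges to
$$\frac{2q}z+\frac{p^2}a\ge2-p.$$
This follows from $\frac2z\ge3-z^2$ and $\frac{p^2}a\ge2p-a$, since $qz^2=1-a$. ∎

## Appendix G: Proof of Corollary 1

The first bound follows from Theorem 1 and Lemma 3(a).

For the second, the cases $M=0$ and $M=N$ hold because both rates equal $U$ and $0$, respectively. Otherwise put $\mu=M/N$. It is shown in [4, Section IV-A] that
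$$2.00884\,R^*_{N,K}(M)\ge\frac{1-\mu}\mu\big(1-(1-\mu)^U\big).$$
Convexity gives $\bar R_{N,K}(M)\le U(1-\mu)$. Lemma 3(b) gives $(x+2)\Phi(x)\le2N$, and hence $\bar R_{N,K}(M)\le2(1-\mu)/\mu$. With $y=U\mu$, we conclude that
$$\frac{R^{up}_{N,K}(M)}{R^*_{N,K}(M)}\le2.00884\,\frac{\min\{y,2\}}{1-e^{-y}}\le\frac{2\times2.00884}{1-e^{-2}}<4.65.\qquad∎$$
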